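# Admissible linear strategies under full-support sample designs, with application to surveys with heteroscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a sample design and a linear estimator of a finite population total are jointly admissible under squared error. We treat designs of fixed size $n$, with $2\le n\le N-2$, that give every sample positive probability, and estimators that give every sampled unit a nonzero weight. Competitors have the same sample size and may be biased or nonlinear. The pair is admissible if and only if the estimator belongs to one explicit family. Otherwise, a single competitor reduces the design-based mean squared error by a fixed percentage in every population. Under these designs, the Horvitz–Thompson strategy is therefore inadmissible unless its inclusion probabilities are equal, and the ratio strategy is inadmissible unless its size measure is constant.

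We then consider stratified random sampling with the Bayesian predictor for a ratio model whose error variance is proportional to $x^b$. We assume a fixed number of strata, bounded size measures that vary within each stratum, and sampling fractions bounded away from 0 and 1. The largest proportional reduction achievable in all populations at once is $O(1/n)$ for $0\le b<1$. It has order $n^{-1/2}$ for $b=1$, with an explicit sharp constant, and stays bounded away from zero for $1<b\le2$.

## 1 Introduction

A survey statistician chooses both a design and an estimator, and the pair is called a *strategy*. A minimal requirement is that no other strategy of the same sample size be at least as accurate in every population and more accurate in some. Joshi (1966) verified this for the sample mean. For strategies that use auxiliary information, the classical results mostly fix the design, fix its inclusion probabilities, or concern purposive samples.

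The question bears directly on Bayesian design. Mendelson and Elliott (2026) derive the Bayesian optimal allocation for stratified simple random sampling (STSRS) under a heteroscedastic ratio model. They evaluate it by design-based mean squared error (MSE) and discuss its relation to design-based inference. Their model, however, prefers some samples to others within each stratum, and their design ignores that preference. One might expect this randomization to buy protection in populations where the model fails. We ask whether it does.

Measured by MSE, the same protection is available with a gain to spare. We obtain three results.

1. For any linear strategy, the best factor by which its MSE can be reduced in all populations equals its best-case Bayesian efficiency over Gaussian priors (Theorem 1).
2. For full-support designs with $2\le n\le N-2$ and nonzero weights, we identify all admissible linear strategies (Theorem 2). The Horvitz–Thompson (HT) and ratio strategies qualify only when their estimators reduce to the expanded sample mean.
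3. Under bounded-size, fixed-strata asymptotics, we measure the improvement available over the strategy of Mendelson and Elliott. Its order changes at the coefficient of heteroscedasticity $b=1$ (Theorem 3).

Section 2 reviews earlier work. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Background

### 2.1 Admissibility in finite population sampling

For a given design, Godambe and Joshi (1965) proved that the HT estimator is admissible among unbiased estimators. Joshi (1965, 1966) dropped unbiasedness for fixed-size designs and also proved admissibility of the ratio estimator. Recent admissibility results for a given design include those of Karwa and Airoldi (2023) and Aronow and Lopatto (2026).

Admissibility of the pair is traditionally called *uniform admissibility*. After Joshi (1966), further examples were given by Godambe (1969), Ericson (1970), and Meeden and Ghosh (1983). Scott (1975) showed that the property passes to designs with smaller support. The closest result for unequal probabilities is due to Sekkappan and Thompson (1975). They proved that a fixed-size HT strategy is admissible against competitors *with the same inclusion probabilities*. Corollary 1 shows that, for full-support designs with unequal probabilities, this restriction cannot be removed. We know of no earlier explicit classification of the admissible pairs.

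### 2.2 Bayesian and minimax approaches to design

Under ratio models, prediction theory favors purposive selection of large units (Ericson 1969; Royall 1970). Randomization has instead been supported by minimax arguments (Cheng and Li 1983). In particular, Stenger (1989) proved that the ratio strategy is asymptotically minimax over suitable parameter spaces.

Estimators of the form (3) below, with $\lambda=1$, arise in the minimax theory of Gabler and Stenger (2000), and we do not claim the formula as new. Our contribution is to show that this family is exactly the admissible one.

### 2.3 Sources of the arguments

Theorem 1 uses separation, as in the complete class theory of Wald (1950). Appendix C combines the method of Blyth (1951) with Joshi's idea of fixing coordinates to remove exceptional null sets.

Blekherman et al. (2022) classified invertible matrices whose principal submatrices of one order are singular and positive semidefinite. We borrow their sign argument in Appendix B. Here invertibility is not available, and the quadratic form is defined only on a subspace. Tilting a design by a sample total goes back to Midzuno (1952).

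## 3 Analytical results

### 3.1 Notation

The population $U=\{1,\dots,N\}$ has outcomes $y\in\mathbb R^N$ and total $Y=\mathbf 1^\top y$. A design $p$ is a distribution on samples $s\subset U$ of size $n<N$. An estimator $t(s,y)$ is a Borel function of the sampled values $y_s$. The strategy $(p,t)$ has MSE

$$R(y)=\sum_s p(s)\{t(s,y)-Y\}^2 .$$

It is *admissible* if no strategy of size $n$ has MSE $R'\le R$ on $\mathbb R^N$ with strict inequality somewhere. Smaller samples and randomized estimators add nothing: one can pad the sample to size $n$ and average the estimator, which does not increase MSE. Define

$$\rho=\inf\{r:\text{ some strategy of size } n\text{ has }R'(y)\le rR(y)\text{ for all }y\}.$$

A strategy is *linear* if $t=w_s^\top y$, where $w_{si}=0$ for $i\notin s$. In that case

$$R(y)=y^\top My,\qquad M=\sum_sp(s)(w_s-\mathbf 1)(w_s-\mathbf 1)^\top .$$

Since $M\ne0$, the inequality $\rho<1$ implies inadmissibility. Let $W$ be the range of $M$. Then $V=W^\perp$ consists of the populations estimated without error.

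### 3.2 Heteroscedastic error model

Let the strata $U_1,\dots,U_H$ have sizes $N_h$ and samples $s_h$ of size $n_h$. The known size measures $x_i>0$ have stratum totals $X_h$, means $\bar X_h$, and variances $S_{xh}^2$ (with divisor $N_h-1$).

Mendelson and Elliott assume independent outcomes $y_i\sim N(\alpha_hx_i,v_hx_i^b)$ for $i\in U_h$, with $b$ known. Under their diffuse prior, the posterior mean of $Y$ has weights

$$w_{si}=1+g_h(s)x_i^{1-b}\quad(i\in s_h),\qquad g_h(s)=\frac{\sum_{j\in U_h\setminus s_h}x_j}{\sum_{j\in s_h}x_j^{2-b}}. \tag{1}$$

We call STSRS with these weights the *B-P strategy*, for any given allocation. At $b=1$, (1) is the classical separate ratio estimator. The model serves only to define the estimator. None of our MSE comparisons assumes that it holds.

### 3.3 Find the best uniform improvement

For a positive semidefinite matrix $\Gamma$, put

$$k_\Gamma(s)=\min\{(w-\mathbf 1)^\top\Gamma(w-\mathbf 1): w\in\mathbf 1+W,\ \operatorname{supp}w\subseteq s\},$$

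with $\min\emptyset=\infty$. This is the posterior variance of $Y$ under a centered Gaussian prior with covariance $\Gamma$ and an additional diffuse component on $V$. The expected loss of the given strategy under that prior is $\operatorname{tr}(\Gamma M)$.

**Theorem 1.** *For every linear strategy of size $n<N$,*

$$\rho=\max_{\Gamma\succeq0,\ \operatorname{tr}(\Gamma M)>0}\ \frac{\min_s k_\Gamma(s)}{\operatorname{tr}(\Gamma M)}, \tag{2}$$

*where the minimum is over all samples of size $n$. The value of $\rho$ is unchanged if competitors must be linear.*

A linear strategy is therefore either exactly Bayes optimal for some Gaussian prior, in both its samples and its weights, or improvable by a fixed percentage in every population.

### 3.4 Find the admissible strategies

For a full-support design, Theorem 1 requires a prior under which all $\binom Nn$ samples are equally informative. This requirement determines the form of the estimator.

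**Theorem 2.** *Let $2\le n\le N-2$. Suppose that $p(s)>0$ for every sample of size $n$, and that $t$ is linear with $w_{si}\neq0$ whenever $i\in s$. The following are equivalent.*

*(a) The strategy $(p,t)$ is admissible.*

*(b) $\rho=1$.*

*(c) There are $\lambda\in(0,1]$ and nonzero real numbers $d_i$, with $\sum_Ud_i=n$ and $\sum_Ud_i^2<n$, such that*

$$t(s,y)=\lambda\,\frac{\sum_{i\in U}d_i(1-d_i)}{\sum_{i\in s}(1-d_i)}\sum_{i\in s}\frac{y_i}{d_i}. \tag{3}$$

*Moreover, an estimator satisfying (c) forms an admissible strategy with every design of size $n$.*

The denominator in (3) is positive by the Cauchy–Schwarz inequality. Taking $d_i=n/N$ and $\lambda=1$ gives the expanded sample mean.

The family also contains design-unbiased strategies that use a size measure. Suppose $nx_i\le X/4$ for all $i$, where $X=\sum_Ux_i$, and set

$$d_i=\tfrac12\left(1-\sqrt{1-cx_i}\right).$$

Then $d_i\ge d_i(1-d_i)=cx_i/4$, so some $c\le1/\max_i x_i$ gives $\sum_Ud_i=n$. With $\lambda=1$, (3) becomes $X\sum_s(y_i/d_i)\big/\sum_s(x_i/d_i)$. If $p_0$ has inclusion probabilities $d_i$, this estimator is unbiased under the design $p(s)\propto p_0(s)\sum_s(1-d_i)$.

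### 3.5 Assess the standard strategies

**Corollary 1.** *Let $2\le n\le N-2$ and let $p$ have full support. Then $\rho<1$, so the strategy is inadmissible, for each of the following estimators:*

*(i) the HT estimator, unless all inclusion probabilities are equal;*

*(ii) the ratio estimator, unless all $x_i$ are equal;*

*(iii) any linear estimator with nonzero weights that is calibrated to two linearly independent variables.*

Part (i) covers conditional Poisson and Sampford sampling. Part (ii) covers simple random and Midzuno sampling.

**Corollary 2.** *Let $0\le b\le2$. Suppose that in every stratum $3\le n_h\le N_h-2$ and no $N_h-1$ of the size measures are equal. Then the B-P strategy has $\rho<1$.*

The same conclusion holds when a pilot, used only for planning, selects among such allocations. There are finitely many allocations, so we may improve each by a common factor and average over the pilot.

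### 3.6 Obtain the size of the improvement

Let $f_h=n_h/N_h$, and define

$$A_h=n_h(1-f_h),\qquad \mathrm{cv}_h^2=\frac{(1-f_h)S_{xh}^2}{n_h\bar X_h^2},\qquad \tau=\frac{\left(\sum_hA_h^2\,\mathrm{cv}_h^2\right)^{1/2}}{\sum_hA_h}.$$

With one stratum, $\tau$ is the coefficient of variation of the sample mean of $x$.

**Theorem 3.** *Fix $H$, $b\in[0,2]$ and $\varepsilon>0$. Let $N\to\infty$ with*

$$\min(n_h,N_h-n_h)\ge\varepsilon N,\qquad \varepsilon\le x_i\le1/\varepsilon,\qquad S_{xh}^2\ge\varepsilon$$

*for all $h$ and $i$. For the B-P strategy:*

*(i) if $0\le b<1$, then $1-\rho=O(1/n)$;*

*(ii) if $b=1$, then $1-\rho=(2+o(1))\,\tau$, which has order $n^{-1/2}$;*

*(iii) if $1<b\le2$, then $\limsup\rho<1$.*

No conditions are placed on $y$. The competitors in (ii) and (iii) are constructed explicitly in Appendix D.

The idea in (ii) is as follows. Under simple random sampling, chance imbalance in $x$ contributes to the error of the ratio estimator. Fine size classes remove this contribution. It can then be spent on a deliberate tilt toward large units, whose squared bias is no larger than the variance removed. The tilt lowers the remaining variance.

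## 4 Illustrations

Take $N=4$ and $n=2$. Write $u=y_1-y_2$ and $v=y_3-y_4$. Call a sample *mixed* if it has one unit from $\{1,2\}$ and one from $\{3,4\}$.

**Ratio strategy.** Let $x=(1,1,3,3)$ and $z=3(y_1+y_2)-(y_3+y_4)$. Simple random sampling gives

$$R=\tfrac5{27}z^2+\tfrac23(u^2+v^2).$$

Keep the estimator, but draw $\{3,4\}$ with probability $5/7$ and each mixed sample with probability $1/14$. Then $R'=\tfrac37R$ in every population.

**HT strategy.** Draw $\{1,2\}$, $\{3,4\}$ and each mixed sample with probabilities $1/12$, $5/12$ and $1/8$. The HT weights are $(3,3,\tfrac32,\tfrac32)$. With $z=2(y_1+y_2)-(y_3+y_4)$,

$$R=\tfrac7{32}z^2+\tfrac98u^2+\tfrac9{32}v^2 .$$

Keep these weights, but use probabilities $0$, $3/5$ and $1/10$. Then $R'=\tfrac45R$ in every population.

## 5 Discussion

### 5.1 Summary of results

For linear strategies, design-based admissibility forces Bayesian optimality of the design as well as the estimator. Under full support and nonzero weights, only the family (3) meets this requirement. The HT and ratio estimators cannot be improved while their fixed-size designs are held fixed, yet under Corollary 1 the pairs can be improved in all populations at once. In the regime of Theorem 3, the gain over the B-P strategy persists in large samples exactly when $1<b\le2$.

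These findings are consistent with the results of Mendelson and Elliott, who optimize within STSRS designs.

### 5.2 Limitations and future directions

The dominating strategies are generally biased, and we do not study their variance estimates or interval coverage. The general improvement in Theorem 2 comes from separation and is not given in closed form. Its size may be small, and we have not determined its rate for HT strategies.

The classification does not cover designs with restricted support, such as systematic sampling. Our admissibility statements concern the parameter space $\mathbb R^N$ and nonadaptive designs with at most $n$ units. Inadmissibility carries over to larger classes of competitors and to positive outcomes, but admissibility need not.

## Appendix A. Proof of Theorem 1

Call a vector *sparse* if it has at most $n$ nonzero coordinates. Let $P$ be the orthogonal projection onto $V$.

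Suppose $R'\le rR$, and average this inequality over $y\sim N(0,\Gamma+jP)$. Gaussian conditional means are linear. Hence, for each $j$, some sparse $w_j$ satisfies

$$\|\Gamma^{1/2}(w_j-\mathbf 1)\|^2+j\|P(w_j-\mathbf 1)\|^2\le r\operatorname{tr}(\Gamma M).$$

Along a subsequence $j\to\infty$, the $w_j$ are supported on one sample $s$ and the pairs $(\Gamma^{1/2}(w_j-\mathbf 1),P(w_j-\mathbf 1))$ converge. The pairs arising from vectors supported on $s$ form a closed affine subspace. The limit therefore comes from such a vector $w$, and $P(w-\mathbf 1)=0$. Thus $k_\Gamma(s)\le r\operatorname{tr}(\Gamma M)$, and $\rho$ is at least every ratio in (2).

Conversely, let $\rho_L\ge\rho$ be the infimum over linear competitors. Among symmetric operators on $W$, consider the open convex set

$$\mathcal C=\operatorname{conv}\{(w-\mathbf 1)(w-\mathbf 1)^\top:w\in\mathbf 1+W\text{ sparse}\}+\{\text{positive definite operators}\}.$$

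If $rM\in\mathcal C$, the convex combination describes a randomized linear strategy with $R'\le rR$. Averaging its weights within each sample gives a linear strategy that is at least as good. Since $\mathcal C$ is open, it follows that $\rho_LM\notin\mathcal C$.

Separation gives a nonzero symmetric $\Gamma$ on $W$ with $\operatorname{tr}(\Gamma C)\ge\rho_L\operatorname{tr}(\Gamma M)$ on the closure of $\mathcal C$. Arbitrary positive semidefinite operators can be added to $C$, so $\Gamma\succeq0$. Since $M$ is positive definite on $W$, we have $\operatorname{tr}(\Gamma M)>0$. Extend $\Gamma$ by zero on $V$. Its ratio in (2) is at least $\rho_L$, which proves the theorem. ∎

When $\rho=1$, scale a maximizer so that $\operatorname{tr}(\Gamma M)=1$, and write $F(w)=(w-\mathbf 1)^\top\Gamma(w-\mathbf 1)$. Since $\sum_sp(s)F(w_s)=1$, we obtain

$$F(w)\ge1\ \text{ for all sparse }w\in\mathbf 1+W,\qquad F(w_s)=1\ \text{ whenever }p(s)>0. \tag{4}$$

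## Appendix B. Necessity of the form (3)

### B.1 The weights must factor

**Lemma 1.** *Let $2\le n_h\le N_h-2$ in every stratum. Let the support of $p$ consist of all samples with $n_h$ units from each $U_h$. Suppose that the weights in stratum $h$ depend only on $s_h$ and are nonzero on $s_h$. If $\rho=1$, then in at least one stratum the weights have the form $w_{si}=c(s_h)/d_i$.*

*Proof.* All samples below belong to the support of $p$. Take $\Gamma$ from (4). On the space $L=\{(w,\omega)\in\mathbb R^{N+1}:w-\omega\mathbf 1\in W\}$, define the symmetric bilinear form

$$\langle(w,\omega),(w',\omega')\rangle=(w-\omega\mathbf 1)^\top\Gamma(w'-\omega'\mathbf 1)-\omega\omega'.$$

Let $u_s=(w_s,1)$ and $\ell_i(w,\omega)=w_i$. Let $L_S$ be the subspace on which $\ell_i=0$ for all $i\notin S$.

By (4), $\langle u_s,u_s\rangle=0$. Also by (4), $(w_s-\mathbf 1)^\top\Gamma z=0$ for every $z\in W$ supported on $s$. Each element of $L_s$ is $\omega u_s+(z,0)$ for such a $z$, so

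$$u_s\perp L_s. \tag{5}$$

Moreover,

$$\langle u_s,u_{s'}\rangle=-\tfrac12(w_s-w_{s'})^\top\Gamma(w_s-w_{s'}).$$

Thus $u_s\perp u_{s'}$ if and only if $u_s-u_{s'}\perp L$. Call $s$ and $s'$ *tied* in this case. This is an equivalence relation.

*Step 1: not all samples are tied.* The spaces $L_s$ span $L$. To see this, suppose an element of $L$ has more than $n_h$ nonzero coordinates in $U_h$. Choose distinct $s,s'$ that agree outside $U_h$, with $s_h$ and $s'_h$ inside its support. Subtracting a multiple of $u_s-u_{s'}$ removes one coordinate and creates none. Repeating this leaves an element of some $L_s$.

If all samples were tied, the functional $\langle u_s,\cdot\rangle$ would not depend on $s$. By (5) it would vanish on $L$. But $\langle u_s,(\mathbf 1,1)\rangle=-1$.

*Step 2: a dichotomy.* A *block* $S$ is a sample together with two further units from one stratum $h$. In Steps 2 and 3, indices range over $S\cap U_h$, which has at least four elements.

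Write $u_{ij}=u_{S\setminus\{i,j\}}$. By (5), there are constants such that, on $L_S$,

$$\langle u_{ij},\cdot\rangle=\beta_{ij}\ell_i+\beta_{ji}\ell_j. \tag{6}$$

For distinct $i,j,k$, this gives

$$\langle u_{ij},u_{jk}\rangle=\beta_{ij}\ell_i(u_{jk})=\beta_{kj}\ell_k(u_{ij}).$$

The two weights on the right are nonzero. For fixed $j$, therefore, either all $\beta_{ij}$ vanish or none does. Call $j$ *null* in the first case. The samples in $S\setminus\{j\}$ are all tied if $j$ is null, and pairwise untied otherwise.

If two indices $i,j$ are null, then $u_{ij}\perp L_S$, so all samples in $S$ are tied.

If $i,j,k$ are all non-null, the Gram matrix of $u_{ij},u_{jk},u_{ik}$ has zero diagonal and nonzero off-diagonal entries. It is therefore invertible, and the three functionals (6) have the same span as $\ell_i,\ell_j,\ell_k$. In particular,

$$\ell_i=\langle z_i,\cdot\rangle\ \text{ on }L_S,\quad\text{for some }z_i\in L_S. \tag{7}$$

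Suppose exactly one index $l$ were null, and choose three others $i,j,k$. Then $u_{jl}-u_{il}\perp L$, so (7) would give $\ell_i(u_{jl})=\ell_i(u_{il})=0$. This contradicts the nonzero weights. Hence either all samples in a block are tied, or the block has no null index.

*Step 3: factorization in a block with no null index.* Here (7) holds for every $i$. Put $G_{ij}=\langle z_i,z_j\rangle$. By (6) and (7),

$$\ell_k(u_{ij})=\beta_{ij}G_{ik}+\beta_{ji}G_{jk}. \tag{8}$$

This vanishes for $k=i$ and $k=j$, so $G_{ij}^2=G_{ii}G_{jj}$. If $G_{kk}=0$, the whole $k$th row of $G$ vanishes, and (8) gives a zero weight. So every $G_{kk}$ is nonzero.

Up to one common sign, we can thus write $G_{ij}=\delta_i\delta_j\sigma_{ij}$, with $\delta_i\ne0$, $\sigma_{ii}=1$ and $\sigma_{ij}=\pm1$. Using (8) at $k=i$ to eliminate $\beta_{ji}$ gives

$$\ell_k(u_{ij})=\pm\beta_{ij}\delta_i\delta_k(\sigma_{ik}-\sigma_{ij}\sigma_{jk}).$$

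Nonzero weights force $\sigma_{ij}\sigma_{jk}\sigma_{ik}=-1$ for every triple. Change the signs of the $\delta_i$ so that the off-diagonal entries in one row of $(\sigma_{ij})$ equal $-1$. Then all off-diagonal entries equal $-1$. Hence the stratum $h$ weights of each sample in the block are proportional to the $\delta_k$.

*Step 4: propagation.* By Step 1, there are two untied samples that differ by one swap within some stratum $h$. Hold their common part outside $U_h$ fixed. They lie in a block, and this block has no null index.

Two blocks differing by one swap share $n_h+1$ units of $U_h$, and hence share a pair of samples differing by one swap. By Step 2, if one block has no null index then neither has the other. So Step 3 applies to every $(n_h+2)$-subset of $U_h$.

For $k,l\in U_h$, the ratio $w_{sk}/w_{sl}$ is therefore unchanged by any swap that retains both units. It is a constant $r_{kl}$. Any three units lie in a block, so $r_{jk}r_{kl}=r_{jl}$. Hence $r_{kl}=d_l/d_k$ for some nonzero $d_i$. ∎

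### B.2 Proof that (a) implies (b) and (b) implies (c)

Section 3.1 shows that (a) implies (b). Assume (b). Lemma 1 with $H=1$ gives $w_{si}=c(s)/d_i$.

The indicator vectors of $n$-subsets span $\mathbb R^N$, so the $w_s$ do also. Every $\psi\in V$ satisfies $\psi^\top w_s=\psi^\top\mathbf 1$ for all $s$. The map $\psi\mapsto\psi^\top\mathbf 1$ is therefore injective on $V$, and $\dim V\le1$.

We construct a vector $\psi$ and a symmetric matrix $B$, with at most one negative eigenvalue, such that

$$\psi^\top w_s=1,\qquad\psi^\top\mathbf 1\ge1,\qquad B\mathbf 1=-\psi,\qquad(Bw_s)_i=0\ \ (i\in s). \tag{9}$$

If $\dim V=1$, choose $\psi\in V$ with $\psi^\top\mathbf 1=1$. Put $\Pi=I-\mathbf 1\psi^\top$ and $B=\Pi^\top\Gamma\Pi-\psi\psi^\top$. Then $w^\top Bw'=\langle(w,\psi^\top w),(w',\psi^\top w')\rangle$, and (9) follows from (5).

If $V=\{0\}$, then $L=\mathbb R^{N+1}$, and (5) gives

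$$(\Gamma w_s)_i=(\Gamma\mathbf 1)_i\quad(i\in s),\qquad w_s^\top\Gamma\mathbf 1=\gamma:=\mathbf 1^\top\Gamma\mathbf 1-1.$$

Thus $w_s^\top\Gamma w_s=\gamma$ for all $s$. The $w_s$ span and $\Gamma\ne0$, so $\gamma>0$. Now $\psi=\Gamma\mathbf 1/\gamma$ and $B=\Gamma-\gamma\psi\psi^\top$ satisfy (9).

The last condition in (9) says that $\sum_{j\in s}B_{ij}/(d_id_j)=0$ whenever $i\in s$. Compare samples that differ by one swap and use symmetry. This shows that all off-diagonal ratios $B_{ij}/(d_id_j)$ are equal, so

$$B=c_0\{\operatorname{diag}(d_i^2)-dd^\top/n\}.$$

The matrix in braces has $N-1\geq 2$ positive eigenvalues and $B\neq0$, so $c_0>0$. Since $\mathbf 1^\top B\mathbf 1<0$, we have $\sum_Ud_i\ne0$. Rescale $d$ so that $\sum_Ud_i=n$.

Then $\psi_i=c_0d_i(1-d_i)$, and $\psi^\top\mathbf 1>0$ gives $\sum_Ud_i^2<n$. Finally, $\psi^\top w_s=1$ gives $c(s)=1/\{c_0\sum_s(1-d_i)\}$. This is (3) with $\lambda=1/\psi^\top\mathbf 1$. ∎

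### B.3 Proofs of the corollaries

*Corollary 1.* We show that (c) fails in each case.

If the HT weights $1/\pi_i$ have the form (3), then $d\propto\pi$, and so $d=\pi$. The sum $\sum_s(1-\pi_i)$ must then be constant in $s$, which forces equal $\pi_i$.

If the ratio weights have the form (3), then $d$ is constant. The weights then do not depend on $s$, which forces equal $x_i$.

In (iii), $\dim V\ge2$, which B.2 rules out. ∎

*Corollary 2.* First let $b\ne1$. Each stratum contains distinct units $i,j,k,l$ with $x_i<x_j$ and $x_k<x_l$. In a sample containing $i,j,k$ but not $l$, swap $k$ for $l$. Because $b\le2$, this strictly decreases $g_h(s)$. By (1), it changes $w_{si}/w_{sj}$. The weights therefore factor in no stratum, and Lemma 1 gives $\rho<1$.

Now let $b=1$. In stratum $h$, the weight vectors span $\mathbb R^{U_h}$ and satisfy $\sum_{U_h}w_ix_i=X_h$. Their differences therefore span $W_h=\{z\in\mathbb R^{U_h}:\sum z_ix_i=0\}$, and $W=\bigoplus_hW_h$.

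Suppose $\rho=1$. By (4), $F(w_s)$ is constant on the support of $p$. Taking differences in two strata shows that distinct $W_h$ are $\Gamma$-orthogonal. Thus $F$ splits on $\mathbf 1+W$ into a sum of stratum terms $F_h$.

Again by (4), every stratum weight vector minimizes $F_h$ among vectors in $\mathbf 1+W_h$ with at most $n_h$ nonzero coordinates. One of these minima is positive. By Theorem 1, the ratio strategy in that stratum has $\rho=1$, contradicting Corollary 1(ii). ∎

## Appendix C. Admissibility of the form (3)

### C.1 Priors under which all samples are optimal

Let $d$ satisfy the conditions in (c), and write $t_\lambda$ for (3). For $0<\nu<1$, define

$$a_i=d_i(1-d_i),\quad A=\sum_Ua_i>0,\quad Q=\operatorname{diag}(d_i^2)-\frac{dd^\top}n,\quad\Gamma_\nu=Q+\frac{aa^\top}{(1-\nu)A}.$$

The matrix $Q$ has $N-1$ positive eigenvalues and one negative eigenvalue. Also $Q\mathbf 1=-a$ and $\mathbf 1^\top Q\mathbf 1=-A<0$. Hence $Q$, and with it $\Gamma_\nu$, is positive definite on $a^\perp$. Since $\Gamma_\nu\mathbf 1=\nu a/(1-\nu)$, it follows that $\Gamma_\nu$ is positive definite on $\mathbb R^N$.

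Expanding the square gives

$$(w-\mathbf 1)^\top\Gamma_\nu(w-\mathbf 1)=\nu A+w^\top Qw+\frac{(a^\top w-\nu A)^2}{(1-\nu)A}. \tag{10}$$

For $w$ supported on a sample $s$,

$$w^\top Qw=\min_\theta\sum_{i\in s}(d_iw_i-\theta)^2\ge0. \tag{11}$$

The weights of $t_\lambda$ satisfy $w^\top Qw=0$ and $a^\top w=\lambda A$. So, under the prior $N(0,\Gamma_\nu)$, every sample gives posterior mean $t_\nu$ and posterior variance $\nu A$. The expected loss of each $t_\lambda$ is also the same for all samples.

### C.2 Proof that (c) implies (a)

Let $t=t_\lambda$, let $p$ be any design of size $n$, and suppose $(p',t')$ has $R'\le R$. Put $\varphi_\nu(y)=\exp(-y^\top\Gamma_\nu^{-1}y/2)$.

For $K\subseteq U$, a *$K$-slice* is a set on which $y_K$ is fixed. It carries Lebesgue measure in the other coordinates. We prove the following claim by induction on $|K|\le n$.

*Claim. If $p'(s)>0$, then $t'(s,\cdot)=t(s,\cdot)$ almost everywhere on every $K$-slice.*

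First suppose that on a given slice, for all $\nu$,

$$\sum_{s\supseteq K}p'(s)\int\{(t'-Y)^2-(t-Y)^2\}\varphi_\nu\le0. \tag{12}$$

The integrals are finite because $R'\le R$. Write $\|\cdot\|_\nu^2=\sum_{s\supseteq K}p'(s)\int(\cdot)^2\varphi_\nu$. For $s\supseteq K$, the conditional mean of $Y$ given $y_s$ on the slice is still $t_\nu$. Thus (12) reads

$$\|t'-t_\nu\|_\nu\le\|t-t_\nu\|_\nu.$$

If $\lambda<1$, taking $\nu=\lambda$ proves the claim for $s\supseteq K$.

If $\lambda=1$, note that $\varphi_\nu$ increases with $\nu$ and that $t-t_\nu=(1-\nu)t$. For $\nu\ge1/2$, the triangle inequality gives

$$\|t'-t\|_{1/2}^2\le4(1-\nu)^2\|t\|_\nu^2 .$$

The largest eigenvalue of $\Gamma_\nu$ is $O((1-\nu)^{-1})$, so $t^2\varphi_\nu\le C(1-\nu)^{-1}\varphi_\nu^{1/2}$. The integral of $\varphi_\nu^{1/2}$ over the slice is at most a constant times $\{\det\operatorname{Cov}(y_{U\setminus K}\mid y_K)\}^{1/2}$. This determinant is at most that of the corresponding block of $\Gamma_\nu$. The latter is $O((1-\nu)^{-1})$, because the growing term has rank one.

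Hence $\|t\|_\nu^2=O((1-\nu)^{-3/2})$. Letting $\nu\uparrow1$ again proves the claim for $s\supseteq K$.

It remains to verify (12). For $K=\emptyset$, it follows from $R'\le R$, since the expected loss of $t$ does not depend on the sample. This proves the claim for $K=\emptyset$.

Consequently, the MSE $R''$ of $(p',t)$ satisfies $R''\le R$ almost everywhere. These are quadratic forms with the same integral against $\varphi_\nu$, so $R''=R$. Thus $R'\le R''$ everywhere.

Now let $K\ne\emptyset$. For $s\not\supseteq K$, both estimators depend only on $y_s$, so the claim follows from the induction hypothesis for $K\cap s$. Integrating $R'\le R''$ over the slice then gives (12). This completes the induction.

Taking $K=s$ shows that $t'(s,\cdot)=t(s,\cdot)$ everywhere. Hence $R'=R''=R$, which completes the proof of Theorem 2. ∎

## Appendix D. Proof of Theorem 3

Constants may depend on $H$, $b$, $\varepsilon$ and any tuning parameter held fixed, but never on $y$. The letter $c$ denotes a positive constant. A subscript $h$ on a vector denotes its restriction to $U_h$.

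### D.1 Preliminary bounds

For $i\in U_h$, define

$$\kappa_h=\frac{1-f_h}{f_h},\qquad q_i=x_i^{1-b},\qquad\bar g_h=\frac{\kappa_hX_h}{\sum_{U_h}q_jx_j},\qquad m_i=f_h(1+\bar g_hq_i).$$

Then $\sum_{U_h}m_ix_i=X_h$.

By Hoeffding (1963, Theorem 4), a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. Hence $E(\sum_{s_h}z_i)^4\le4\|z_h\|^4$ whenever $\sum_{U_h}z_i=0$. Applying this to the centered numerator and denominator in (1) gives

$$E\{g_h(s)-\bar g_h\}^4=O(n^{-2}). \tag{13}$$

For any function $\phi$,

$$\sum_{U_h}\phi(x_i)x_i(1-m_i)=\frac1{2X_h}\sum_{i,j\in U_h}x_ix_j\{\phi(x_i)-\phi(x_j)\}(m_j-m_i). \tag{14}$$

As a function of $x_i$, $m_i$ increases for $b<1$ and decreases for $b>1$, with derivative bounded away from zero. Suppose $\phi'\le-c$ on $[\varepsilon,1/\varepsilon]$. Since $S_{xh}^2\ge\varepsilon$, (14) is then at least $cn$ for $b<1$ and at most $-cn$ for $b>1$.

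For $b\le2$, we may take $\phi(x)=1/\{f_h(x+\bar g_hx^{2-b})\}$. This gives

$$\sum_{U_h}\left(\frac1{m_i}-1\right)\ \begin{cases}\ge cn,&0\le b<1,\\ \le-cn,&1<b\le2.\end{cases} \tag{15}$$

For $b=1$, every $m_i$ equals 1.

### D.2 Limits on the improvement when $b\le1$

Take $d_i=\theta/(1+\bar g_hq_i)$, with $\theta$ chosen so that $\sum_Ud_i=n$. By (15), $c\le\theta\le1$. Thus $c\le d_i\le1-c$, and $A$ from C.1 has order $n$.

Every strategy has expected loss at least $\nu A$ under $N(0,\Gamma_\nu)$. Applying (10) to the B-P weights therefore gives

$$\frac1\rho\le1+\frac{E(w_s^\top Qw_s)}{\nu A}+\frac{E(a^\top w_s/A-\nu)^2}{\nu(1-\nu)}. \tag{16}$$

Since $d_iw_{si}-\theta=d_iq_i\{g_h(s)-\bar g_h\}$, (11) and (13) give $E(w_s^\top Qw_s)=O(1)$.

Let $b<1$, and take $\nu=a^\top m/A$. In stratum $h$ we have $a_i/x_i=\phi(x_i)$, where

$$\phi(x)=\theta\,\frac{(1-\theta)/x+\bar g_hx^{-b}}{(1+\bar g_hx^{1-b})^2}.$$

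The numerator is nonincreasing and bounded away from zero, and the denominator has derivative at least $c$. So $\phi'\le-c$, and (14) gives $c\le\nu\le1-c$.

By (13) and the usual variance formula for sample sums, $E(a^\top w_s/A-\nu)^2=O(1/n)$. Now (16) proves (i).

For $b=1$, we have $d_i=f_h$ and $A=\sum_hA_h$. Let $\Delta_h=\bar x_h/\bar X_h-1$, where $\bar x_h$ is the sample mean. These variables are independent, with mean zero, variance $\mathrm{cv}_h^2$ and fourth moment $O(n^{-2})$. Also

$$a^\top w_s=\sum_h\frac{A_h}{1+\Delta_h}=\sum_hA_h\{1-\Delta_h+O(\Delta_h^2)\}.$$

With $\nu=1-\tau$, this gives $E(a^\top w_s/A-\nu)^2=(2+o(1))\tau^2$. Then (16) yields $1-\rho\le(2+o(1))\tau$.

### D.3 A family of competitors

Divide each stratum into classes $C$, of sizes $N_C$, by cutting the range of $x$ into intervals of length $n^{-1/4}$. There are $O(n^{1/4})$ nonempty classes.

Suppose we are given numbers $\mu_i$ with $\mu_h^\top x_h=X_h$, and rates $\pi_C$. Assume that $\mu_i$, $\pi_C$ and $1-\pi_C$ are positive, bounded, and bounded away from zero.

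Within stratum $h$, let $p_0$ draw independent simple random samples of sizes $n_C=1+\lceil\pi_C(N_C-1)\rceil$ from the classes. For a variable $z$, put

$$\hat z=\sum_{C\subseteq U_h}\frac{N_C}{n_C}\sum_{i\in s\cap C}\mu_iz_i.$$

Then $E_0\hat z=\mu_h^\top z_h$. Since $N_C-n_C\le(1-\pi_C)(N_C-1)$ and $n_C\ge\pi_CN_C$,

$$\operatorname{Var}_0\hat z\le v_h(z):=\sum_{C\subseteq U_h}\frac{1-\pi_C}{\pi_C}\min_\gamma\sum_{i\in C}(\mu_iz_i-\gamma)^2 .$$

The competitor samples the strata independently. In each, it uses the design proportional to $p_0(s)\hat x^2$ and the estimator $X_h\hat y/\hat x$. Its total sample size is at most

$$\sum_C\pi_CN_C+O(n^{1/4}). \tag{17}$$

To bound its MSE, define $e_h$ by subtracting from $y_h$ the multiple of $x_h$ that makes $q_h^\top e_h=0$. Put

$$r_h=e_h-\beta_hx_h,\qquad\beta_h=\mu_h^\top e_h/X_h=O(n^{-1/2})\|e\|.$$

The stratum estimator equals $\mu_h^\top y_h+Z_h$, where $Z_h=X_h\hat r/\hat x$. We have $E_0\hat r=0$ and $E_0\hat x=X_h$. Under the tilted design, therefore,

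$$EZ_h^2=\frac{X_h^2E_0\hat r^2}{E_0\hat x^2}\le v_h(r),\qquad|EZ_h|=\frac{X_h|E_0(\hat r\hat x)|}{E_0\hat x^2}\le\frac{\sqrt{v_h(r)v_h(x)}}{X_h}.$$

The last expression is $O(n^{-1/2})\|e\|$. Also $(\mu-\mathbf 1)^\top y=(\mu-\mathbf 1)^\top e$. Independence across strata gives

$$R'(y)\le\sum_hv_h(r)+\left\{|(\mu-\mathbf 1)^\top e|+O(n^{-1/2})\|e\|\right\}^2. \tag{18}$$

Below we bound the last term using $(\sigma u+v)^2\le\sigma u^2+v^2/(1-\sigma)$, valid for $0<\sigma<1$.

### D.4 The case $b=1$

Here each $e_h$ sums to zero. The B-P error in stratum $h$ is $\sum_{s_h}e_i/\{f_h(1+\Delta_h)\}$, and its mean is $O(n^{-1/2})\|e\|$ by the Cauchy–Schwarz inequality.

We have $E(\sum_{s_h}e_i)^2\ge f_h(1-f_h)\|e_h\|^2$. The third-moment formula for simple random sampling gives

$$E\Big\{\Delta_h\Big(\sum_{s_h}e_i\Big)^2\Big\}=\frac{(N_h-n_h)(N_h-2n_h)}{N_h(N_h-1)(N_h-2)}\sum_{U_h}\Big(\frac{x_i}{\bar X_h}-1\Big)e_i^2=O(n^{-1})\|e\|^2.$$

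Since $(1+\Delta_h)^{-2}\ge1-2\Delta_h$, it follows that

$$R(y)\ge\{1-O(n^{-1})\}\sum_h\kappa_h\|e_h\|^2. \tag{19}$$

Let a tilde denote replacement by class means, and set $\xi_h=\tilde x_h-\bar X_h\mathbf 1$. Then $\xi_h^\top x_h=\|\xi_h\|^2=(1+o(1))N_hS_{xh}^2$. Fix $\sigma\in(0,1)$ and define

$$\sigma_h=\frac{\sigma A_h\mathrm{cv}_h}{A\tau},\qquad\gamma_h=\frac{\sigma_h\sqrt{\kappa_h}}{\|\xi_h\|},\qquad\mu_i=\frac{1+\gamma_h\xi_i}{1+\gamma_h\|\xi_h\|^2/X_h}.$$

We have $\sum_h\sigma_h^2=\sigma^2$ and $\mu_h^\top x_h=X_h$. On each class, $\mu$ has a constant value $\mu_C=1+O(n^{-1/2})$. Its mean over $U_h$ is $1-(1+o(1))\sigma_h\mathrm{cv}_h$.

Put $\rho_0=1-2\sigma^2\tau$ and

$$\pi_C=\frac{\mu_C^2}{\mu_C^2+\rho_0\kappa_h}=f_h+f_h(1-f_h)\{2(\mu_C-1)+1-\rho_0\}+O(n^{-1}).$$

The bound (17) becomes $n-2(\sigma-\sigma^2+o(1))A\tau$. Since $A\tau$ has order $\sqrt n$, the sample size is eventually below $n$.

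For this choice, $\beta_h=O(n^{-1})\|e\|$ and $\|x-\tilde x\|=O(n^{1/4})$. Hence

$$v_h(r)=\rho_0\kappa_h\|e_h-\tilde e_h\|^2+O(n^{-3/4})\|e\|^2 .$$

Moreover,

$$|(\mu-\mathbf 1)^\top e|\le\sum_h\gamma_h|\xi_h^\top\tilde e_h|\le\sigma\Big(\sum_h\kappa_h\|\tilde e_h\|^2\Big)^{1/2}.$$

Eventually $\sigma\le\rho_0$, so (18) and (19) give $R'\le\{\rho_0+O(n^{-3/4})\}R$ for all $y$. Thus $1-\rho\ge(2\sigma^2+o(1))\tau$. Letting $\sigma\uparrow1$ and using D.2 proves (ii).

### D.5 The case $1<b\le2$

The B-P error is

$$\Big(\sum_h\sum_{s_h}\frac{m_ie_i}{f_h}-\sum_Ue_i\Big)+\sum_h\{g_h(s)-\bar g_h\}\sum_{s_h}q_ie_i .$$

By the fourth-moment bounds in D.1, the second term has root mean square $O(n^{-1/2})\|e\|$. The first has mean $(m-\mathbf 1)^\top e$ and variance at least

$$\mathcal V=\sum_h\kappa_h\sum_{U_h}(m_ie_i-\zeta_h)^2,$$

where $\zeta_h$ is the stratum mean of $m_ie_i$.

Because $q_h^\top e_h=0$,

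$$\zeta_h\sum_{U_h}\frac{q_i}{m_i}=-\sum_{U_h}\frac{q_i}{m_i}(m_ie_i-\zeta_h).$$

So $N_h\zeta_h^2=O(\mathcal V)$, and hence $\mathcal V\ge c\|e\|^2$. Uniformly in $y$, we obtain

$$R(y)\ge(1-o(1))\left[\mathcal V+\{(m-\mathbf 1)^\top e\}^2\right]. \tag{20}$$

For small $\delta>0$, put

$$\mu=m+\delta(\mathbf 1-m),\qquad\rho_0=1-\delta^2,\qquad\pi_i=\frac{\mu_i^2}{\mu_i^2+\rho_0\kappa_hm_i^2},\qquad\pi_C=\max_{i\in C}\pi_i .$$

Then $\mu_h^\top x_h=X_h$. Uniformly for small $\delta$,

$$\pi_i=f_h+2\delta f_h(1-f_h)(1/m_i-1)+O(\delta^2).$$

By (15), we can fix $\delta$ so that $\sum_U\pi_i\le(1-c)n$. Since $\pi_i$ is a Lipschitz function of $x_i$ within each stratum, (17) is eventually below $n$.

The definition of $\pi_C$ gives

$$v_h(r)\le\rho_0\kappa_h\sum_{C\subseteq U_h}\min_\gamma\sum_{i\in C}\left(m_ir_i-\gamma\frac{m_i}{\mu_i}\right)^2 .$$

Write $m_ir_i=(m_ie_i-\zeta_h)+(\zeta_h-\beta_hm_ix_i)$. In each class, choose $\gamma$ to cancel the second bracket at one unit. Both $\zeta_h$ and $\beta_h$ are $O(n^{-1/2})\|e\|$, and the class has width $n^{-1/4}$. The remainder is therefore $O(n^{-3/4})\|e\|$ at every unit. Summing gives

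$$\sum_hv_h(r)\le(\rho_0+o(1))\mathcal V.$$

Finally, $\mu-\mathbf 1=(1-\delta)(m-\mathbf 1)$ and $1-\delta\le\rho_0$. Combining (18) and (20) gives $R'\le(1-\delta^2+o(1))R$ for all $y$, which proves (iii). ∎
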